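# Strategic Experimentation: A Cube-Root Law for Taking Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how simple a Markov perfect equilibrium of the $N$-player experimentation game with Poisson bandits can be. Suppose first that one success reveals the risky arm to be good, and that strategies are pure with finitely many switches. Then at most 23 players use cut-off strategies in any equilibrium, and for large $N$ nobody does. For large $N$, moreover, every equilibrium has at least order $N^{1/3}$ players who each switch arms at least order $N^{1/3}$ times. We construct an equilibrium that matches both orders while everybody else switches at most five times. The least total number of switches is $3N+\Theta(N^{2/3})$. The $N^{1/3}$ lower bounds persist when successes are inconclusive. When successes are fully revealing and players can divide their time between the arms, the least number of players who do not use a cut-off strategy is of order $N^{1/3}$.

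JEL Classification: C73, D83, H41.

Keywords: strategic experimentation, Poisson bandits, Markov perfect equilibrium, cut-off strategies, turn-taking.

## Introduction

Suppose the growers in a valley are offered a new crop that may or may not suit the local soil. Each can see her neighbours' fields, so a good harvest anywhere informs everybody. The easiest rule for a grower is to plant the crop until her confidence falls to some level and then to abandon it. If she expects her neighbours to persevere, though, she may stop early, and start again when they stop. How much of this stopping and starting is unavoidable? A large valley has many people to share the work, and one might hope that each of them needs to take only one or two turns. We show that this hope is mistaken.

Our framework is that of Cripps, Keller and Rady (2002), henceforth CKR, which is a Poisson counterpart to the Brownian game of Bolton and Harris (1999). For two players and fully revealing successes, CKR identify the simplest pure-strategy Markov equilibrium. One player uses a cut-off strategy. The other leaves the risky arm and later makes a single *return* to it, although no good news has arrived. Keller, Rady and Cripps (2005) treat $N$ players, and Keller and Rady (2010) treat inconclusive successes. Both papers construct equilibria with turn-taking, and both prove that the players cannot *all* use cut-off strategies.

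Cut-off equilibria reappear when the arms are negatively correlated (Klein and Rady, 2011) or when two players differ enough in ability (Das, Klein and Schmid, 2020). Cut-off behaviour on the path of play can also be supported by non-Markovian threats (Hörner, Klein and Rady, 2022). Hoelzemann and Klein (2021) observe turn-taking in the laboratory. For the original game, however, we know of no lower bound on the complexity of individual strategies that grows with the number of players.

We provide such a bound and show that its order is exact. Consider fully revealing successes and pure strategies with finitely many switches. Let $r$ be the discount rate and $\lambda_1$ the success rate of a good arm, and put
$$\ell=\Big(1+\frac r{\lambda_1}\Big)\ln\Big(1+\frac{\lambda_1}r\Big),\qquad \nu=\Big(\frac N\ell\Big)^{1/3}.$$
When $\nu$ is large, every equilibrium contains a 'committee' of order $\nu$ players who each make at least order $\nu$ returns. Conversely, there is an equilibrium with a committee of this size and this number of returns in which everybody else returns at most twice. The least total number of returns is $N+\Theta(\nu^2)$. All the implied constants are independent of the parameters. Furthermore, there are never more than 23 cut-off players, and there are none once $\nu$ is large.

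The cube root has a simple explanation. Working backwards from the end of the game, the number of experimenters rises in unit steps. At each step, the experimenters must be the players with the lightest burden of future experimentation. A player who experiments whenever at least $K$ arms are active has a burden of order at least $K^{-3}$, whereas the average burden is of order at most $1/N$. So the experimenters must keep changing as long as $K^3$ is small relative to $N$.

The harder part is to show that these changes cannot be spread thinly over the population. Spreading them creates a crowd of players with almost equal burdens, which forces still more changes at higher values of $K$. Eventually the supply of players runs out.

Two further results indicate the scope of the argument. With inconclusive successes, the $N^{1/3}$ lower bounds remain valid, with constants that depend on the parameters. With fully revealing successes and time division, most players *can* use cut-off strategies, and the least number who must do otherwise is again of order $N^{1/3}$.

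Section 1 recalls the game, and Section 2 restates it as a scheduling problem. Section 3 deals with cut-off strategies. Section 4 proves the lower bounds on returns, and Section 5 gives the matching construction. Section 6 allows time division, and Section 7 concludes. Three longer arguments are in the Appendix.

## 1 The Experimentation Game

There are $N\ge2$ players with discount rate $r>0$. Each has a safe arm $S$, which pays the flow $s$, and a risky arm $R$, which pays lump-sums $h$ at Poisson rate $\lambda_1$ if it is good and $\lambda_0$ if it is bad. We assume $0\le\lambda_0h<s<\lambda_1h$. The risky arms are of the same type and independent given that type. Actions and outcomes are public, and $p$ is the common belief that the arms are good. Let
$$\lambda(p)=p\lambda_1+(1-p)\lambda_0,\qquad \Delta\lambda=\lambda_1-\lambda_0,\qquad j(p)=\lambda_1p/\lambda(p).$$

A strategy specifies the fraction of time $k_n(p)\in[0,1]$ that player $n$ devotes to $R$. It is left-continuous and piecewise Lipschitz, with finitely many pieces. The player *works* when $k_n=1$ and *rests* when $k_n=0$. We write $K=\sum_nk_n$.

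A strategy is *simple* if it takes only the values 0 and 1, so that it is pure with finitely many switches. A *return* is a belief such that the player rests just above it and works just below it. A *cut-off strategy* prescribes rest up to some belief and work above that belief.

We use the standard description of Markov perfect equilibrium (CKR, Sections 4 and 5). Put
$$c(p)=s-\lambda(p)h,\qquad b(p,u)=\big\{\lambda(p)[u(j(p))-u(p)]-\Delta\lambda\,p(1-p)u'(p)\big\}/r,$$
where $u'$ is the left-hand derivative. Payoff functions are continuous and satisfy $u_n=s+Kb(p,u_n)-k_nc(p)$. A profile is an equilibrium if and only if each $k_n(p)$ maximises $k\,[b(p,u_n)-c(p)]$ at every belief.

As in CKR's proof of their Proposition 6.4, we measure beliefs by their odds relative to the myopic cut-off $p^m$, which is defined by $c(p^m)=0$. Let
$$x=\frac p{1-p}\,\frac{\lambda_1h-s}{s-\lambda_0h},\qquad z_n(x)=\frac{u_n(p)-\lambda(p)h}{(s-\lambda_0h)(1-p)}.$$
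Where $K>0$, the payoff equation becomes
$$\Delta\lambda\,x\,z_n'(x)=\lambda_0\big[z_n(x\lambda_1/\lambda_0)-z_n(x)\big]-\frac rK\big[z_n(x)-(1-k_n)(1-x)\big],\tag{1}$$
with the first term on the right absent if $\lambda_0=0$. Moreover, $b(p,u_n)-c(p)$ has the sign of $z_n-(K+1-k_n)(1-x)$. For $x<1$ we put $Y_n=z_n/(1-x)$, and the equilibrium conditions read
$$Y_n\ge K\ \text{ if }k_n=1,\qquad Y_n\le K+1\ \text{ if }k_n=0,\qquad Y_n=K+1-k_n\ \text{ if }0<k_n<1.\tag{2}$$
These are CKR's diagonals in our coordinates. Where $K=0$ we have $Y_n=1$, so (2) holds there as well.

Equilibrium payoffs lie between the single-agent value (CKR, Proposition 2.1) and the full-information value. Hence $K>0$ above the single-agent cut-off, $0<z_n\le1$ everywhere, and
$$z_n\ge\underline z\quad\text{on }]0,1],\tag{3}$$
where $\underline z>0$ does not depend on $N$. It follows that everybody works when $x\ge1$, and also when $x$ is close enough to 1.

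**Lemma 1.1** *In a simple equilibrium, suppose that $K\ge1$ and every $Y_n$ is strictly increasing on $]x_0,1[$. Then $K$ is non-decreasing on this interval and rises in unit steps. At the point where it rises from $K-1$ to $K$, the $K$th largest of the $Y_n$ equals $K$.*

PROOF: Consider a point with $K$ workers just below it and $K'$ just above it. The former have $Y_n>K$ at the point. If $K'<K$, one of them rests just above it, so $Y_n\le K'+1\le K$, a contradiction.

If $K'>K$, somebody rests below the point and works above it. Then $K'\le Y_n\le K+1$, so $K'=K+1$. At this point $K'$ players have $Y_n\ge K'$ and $N-K'+1$ players have $Y_n\le K'$, which gives the last claim. ■

## 2 A Scheduling Problem

Except in Lemma 4.1 and Proposition 4.2, we assume from now on that $\lambda_0=0$. Put
$$\mu=r/\lambda_1,\qquad \eta=\mu/(1+\mu).$$
Then $\ell>1$ and $\eta\ell=\mu\ln(1/\eta)<1$. The single-agent cut-off is $x=\eta$. Above it, the single-agent value corresponds to $z=(1-\eta)(\eta/x)^\mu$, so we may take $\underline z=(1-\eta)/e$ in (3).

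Call a profile *regular* if $K=0$ for $x\le\eta$, $K\ge1$ for $x>\eta$, and $K=N$ for $x\ge1$. For such a profile and $\eta\le x<1$, define
$$\tau=\int_\eta^x\frac{\mu\,d\xi}{\xi K(\xi)},\qquad q=\frac{(1-x)e^\tau}{1-\eta},\qquad t=\int_0^\tau q\,d\tau,\qquad D_n=\int_0^tk_n\,dt.$$
We use $t$ as a clock. It runs *against* calendar time, and words such as 'before' and 'until' will refer to it. We call $D_n$ the player's *load*.

Equation (1) says that $dz_n/d\tau=-z_n+(1-k_n)(1-x)$, with $z_n=1-\eta$ at $\tau=0$. Integrating gives
$$Y_n=\frac{1+t-D_n}{q}.\tag{4}$$
Next, let
$$a=\frac{x}{\mu(1-x)},\qquad A=aq=\frac{xe^\tau}{\eta}.$$
Both increase from the initial value 1. With dots denoting derivatives in $t$,
$$\dot x=\frac{Kx}{\mu q},\qquad -\dot q=aK-1.\tag{5}$$
We can therefore specify a regular profile as a function of $t$. The paths of $x$ and $q$ depend only on the path of $K$.

**Lemma 2.1** *Every regular profile has the following properties.*

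*(a) The function $q$ falls strictly from 1 to 0, and each $Y_n$ is strictly increasing. Also $t\le\tau<1$, $A\le e/\eta$ and $\sum_nD_n\le\eta\ell$.*

*(b) The profile is an equilibrium if and only if (2) holds for $\eta<x<1$.*

*(c) Whenever $K\ge2$ and $Kq\le1+t$, we have $x\ge1-1/K$ and*
$$-\dot q\ \ge\ \frac K{4\eta q}\ \ge\ \frac{K^2}{8\eta}.$$

*(d) If $K=1$ until the time $t^\circ$ at which $1+t=2q$, then $t^\circ\ge\eta\ell/4$.*

PROOF: Part (a) follows from (4), (5) and $\int K\,d\tau\le\mu\ln(1/\eta)=\eta\ell$.

For (b), only the beliefs outside the stated range need checking. For $x\le\eta$ we have $u_n=s$, and $b\le c$ reduces to $x\le\mu(1-x)$, which holds. For $x\ge1$ working is optimal because $z_n>0$.

In (c), the inequalities $Kq\le1+t\le e^\tau$ give $1-x\le(1-\eta)/K$. In particular $A\ge1/(2\eta)$. Now use $-\dot q\ge aK/2=AK/(2q)$ and $q\le2/K$.

In (d), the same reasoning gives $x\ge(1+\eta)/2\ge\sqrt\eta$ at $t^\circ$. So $\tau\ge\eta\ell/2$ there, while $q\ge1/2$ up to that time. ■

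**Lemma 2.2** *Every simple equilibrium is regular, and there are times $0=t_1<\dots<t_N$ such that exactly $K$ players work on $]t_K,t_{K+1}]$ and all work after $t_N$. Put $q_K=q(t_K)$ and $L_K=1+t_K-Kq_K$. Let $W_K$ be the set of players who work just after $t_K$. Then:*

*(a) $L_K$ is the $K$th smallest load at $t_K$. It is non-decreasing in $K$ and at most $\eta\ell/(N-K+1)$. At $t_K$, members of $W_K$ have load at most $L_K$, and players who rest just before $t_K$ have load at least $L_K$.*

*(b) For $K<N$,*
$$t_{K+1}-t_K\ \ge\ \frac{q_Kq_{K+1}}{K(K+1)A(t_{K+1})}\ \ge\ \frac{\eta}{e(K+1)^4}.$$

*(c) For $K\ge2$, the total load incurred after $t_K$ is at most $8\eta/K^2$.*

We call the period with $K$ workers *stage $K$*.

PROOF: Let $x_0$ be the infimum of the points where $K>0$. We know that $x_0\le\eta$. If $x_0=0$, somebody works at all low beliefs and has $z_n=0$ there, contrary to (3).

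Suppose $0<x_0<\eta$. Then $Y_n(x_0)=1$, so by (2) there is exactly one worker just above $x_0$. Equation (1) gives her $z_n'(x_0+)=-\mu(1-x_0)/x_0<-1$. Her $Y_n$ thus falls below 1, contrary to (2). Hence the equilibrium is regular.

As $Y_n(\eta)=1$, the schedule starts with a single worker, and Lemma 1.1 provides the times $t_K$. Part (a) follows from (2), (4) and Lemma 2.1(a).

For (b), write $\delta=t_{K+1}-t_K$. From $L_{K+1}\ge L_K$ we obtain $(K+1)q_{K+1}\le Kq_K+\delta$. By (5), therefore,
$$q_K\le(K+1)(q_K-q_{K+1})+\delta\le K(K+1)\,a(t_{K+1})\,\delta.$$
This is the first inequality. The second follows from $Kq_K\ge1$ and $A\le e/\eta$.

For (c), the workers' condition in (2) implies $Kq\le1+t$ at all times. By Lemma 2.1(c), the total load after $t_K$ is at most $\int4\eta q(-\dot q)\,dt=2\eta q_K^2\le8\eta/K^2$. ■

## 3 Cut-off Strategies

With two players, one of them can use a cut-off strategy. In a large group such players are exceptional or absent.

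**Proposition 3.1 (Cut-off players)** *Let $\lambda_0=0$, and suppose that $m$ players use cut-off strategies in a simple equilibrium. Then $m(m+1)/2\le N$ and $m\le23$. If $N\ge130{,}000\,\ell$, then $m=0$.*

PROOF: Suppose $m\ge1$, and let $M$ be the stage in which the last of these players begins to work. All $m$ of them work at the end of that stage, so $m\le M$.

The last one has no load at $t_M$ and has not worked before, so $L_1=\dots=L_M=0$ by Lemma 2.2(a). For $K\le M$, the members of $W_K$ thus have zero load at $t_K$ and positive load afterwards. The sets $W_1,\dots,W_M$ are therefore disjoint, and $M(M+1)/2\le N$.

We show in the Appendix that $M\le23$. Otherwise there would be too little work available to lift enough members of these sets to the load of the cut-off player.

Finally, let $N\ge100$. A cut-off player works throughout stages 24 to 99 and belongs to $W_{100}$. By Lemma 2.2,
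$$\frac{\eta\ell}{N-99}\ \ge\ L_{100}\ \ge\ \frac\eta e\sum_{i=25}^{100}i^{-4}\ \ge\ \frac{\eta}{3e}\big(25^{-3}-101^{-3}\big)\ >\ \frac{\eta}{129{,}400}.$$
Hence $N<130{,}000\,\ell$. ■

## 4 Lower Bounds on Turn-Taking

The main step is a counting argument. We state it in a form that also covers inconclusive successes.

**Lemma 4.1** *Take a simple profile and points $x_{K_0}<\dots<x_N$, where $K_0\ge1$. Suppose that exactly $K$ players work in stage $K$, that is on $]x_K,x_{K+1}]$, and that all work above $x_N$. Let $W_K$ be the set of workers just above $x_K$. Let the numbers $d_{n,K}$ be non-decreasing in $K$, and let $L_K$ be the $K$th smallest of $d_{1,K},\dots,d_{N,K}$. Assume that, for some $\alpha,\beta>0$:*

*(i) $d_{n,K}\le L_K$ for $n\in W_K$;*

*(ii) $d_{n,K+1}-d_{n,K}\ge\alpha/(K+1)^4$ if $K<N$ and $n$ works throughout stage $K$;*

*(iii) $\sum_n(d_{n,N}-d_{n,K})\le\alpha\beta/K^2$ for $K>K_0$.*

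*Call an even integer $M$* slow *if $2K_0\le M\le N/2$ and*
$$L_{2M}-L_{M/2}\le\frac{\alpha}{256M^3}.$$
*Suppose that a slow integer exists. Let $M$ be the largest one, and put $\Gamma=8+2^{14}\beta$. Then some set of at most $\Gamma M$ players makes at least $M^2/4$ returns in total. At least $M/8$ of these players make at least $M/(8\Gamma)$ returns each.*

PROOF: Note that $L_K$ is non-decreasing. Let $G=W_M\cup\dots\cup W_{2M-1}$. By (i), each member of $G$ has $d_{n,M}\le L_{2M}$.

We first show that $|G|\le\Gamma M$. Suppose not, so that $N>8M$. Fewer than $8M$ players have $d_{n,8M}<L_{8M}$. Hence more than $2^{14}\beta M$ members of $G$ have $d_{n,8M}-d_{n,M}\ge L_{8M}-L_{2M}$. By (iii),
$$L_{8M}-L_{2M}\le\frac{\alpha}{2^{14}M^3}=\frac{\alpha}{256(4M)^3}.$$
So $4M$ is slow, contrary to the choice of $M$.

Next consider the pairs $(n,K)$ with $M\le K<2M$ and $n\in W_K$. There are at least $M^2$ of them. Discard those with $d_{n,M/2}<L_{M/2}$. This concerns fewer than $M/2$ players, so at least $M^2/2$ pairs remain.

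Call a remaining pair *unbroken* if $n$ works throughout stage $K$ and belongs to $W_{K+1}$. To each unbroken pair attach the interval $[d_{n,K},d_{n,K+1}[$. This interval lies in $[L_{M/2},L_{2M}[$ and has length at least $\alpha/(2M)^4$. The intervals of any one player are disjoint.

We claim that no number $y$ lies in more than $4M$ of these intervals. Let $K^*$ be the lowest stage among the unbroken pairs whose interval contains $y$. Then $y<L_{K^*+1}$ by (i). At most $K^*$ such pairs belong to stage $K^*$. Any such pair from a later stage has $d_{n,K^*+1}\le y<L_{K^*+1}$, which is true of at most $K^*$ players. As $2K^*<4M$, the claim follows.

Comparing lengths, the number of unbroken pairs is at most
$$4M\cdot\frac{\alpha}{256M^3}\cdot\frac{(2M)^4}{\alpha}=\frac{M^2}4.$$
So at least $M^2/4$ of the remaining pairs are broken. Each broken pair $(n,K)$ gives player $n$ a return in $]x_K,x_{K+1}]$.

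Members of $G$ with fewer than $M/(8\Gamma)$ broken pairs account for at most $M^2/8$ of them. Nobody has more than $M$ broken pairs, so at least $M/8$ players have $M/(8\Gamma)$ or more. ■

**Proposition 4.1 (Lower bound, fully revealing successes)** *There are absolute constants $\kappa>0$ and $\nu_0$ with the following property. If $\lambda_0=0$ and $\nu=(N/\ell)^{1/3}\ge\nu_0$, then in every simple equilibrium at least $\kappa\nu$ players make at least $\kappa\nu$ returns each, and the total number of returns is at least $N+\kappa\nu^2$.*

PROOF: By Lemma 2.2, the assumptions of Lemma 4.1 hold with $K_0=1$, $d_{n,K}=D_n(t_K)$, $\alpha=\eta/e$ and $\beta=8e$. For even $M$ with $2\le M\le\nu/12$, we have $M\le N/4$ and
$$L_{2M}-L_{M/2}\le\frac{2\eta\ell}N=\frac{2\eta}{\nu^3}\le\frac{\alpha}{256M^3},$$
because $12^3>512e$. When $\nu\ge24$, the largest slow integer therefore satisfies $M\ge\nu/24$. This gives the first claim.

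For large $\nu$, Proposition 3.1 shows that every player makes at least one return. The total is then at least $N-\Gamma M+M^2/4$. This is at least $N+M^2/8$ once $M\ge8\Gamma$. ■

When $\lambda_0>0$, a player's incentives also depend on her share of the work that follows a success. Close to the myopic cut-off, this effect can be absorbed into the definition of the load.

**Proposition 4.2 (Lower bound, inconclusive successes)** *Let $\lambda_0>0$. There are $\kappa'>0$ and $N_0$, depending only on $r,s,h,\lambda_0,\lambda_1$, such that in every simple equilibrium with $N\ge N_0$ players, at least $\kappa'N^{1/3}$ players make at least $\kappa'N^{1/3}$ returns each.*

The proof is in the Appendix.

## 5 An Equilibrium with Few Switches

We now show that all three bounds in Proposition 4.1 are of the right order.

**Proposition 5.1 (Committee equilibrium)** *Let $\lambda_0=0$, $N\ge1000$ and $M=\max\{16,\lceil3.5\,\nu\rceil+1\}$. There is a simple equilibrium in which $M$ players make at most $2M$ returns each, fewer than $M^2/2$ others make at most two returns each, and everybody else makes at most one.*

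PROOF: Since $M\le3.7N^{1/3}$, we have $M(M+1)/2\le N$ and $3M\le N$. We construct a regular profile stage by stage. In stage $K$, put
$$U=1+t-Kq,\qquad B=U-q.$$
By (4), conditions (2) say that workers need $D_n\le U$ and resting players need $D_n\ge B$.

Within a stage, $U-D_n$ is increasing, so a player who may work at some time may work for the rest of the stage. Also, $B$ is increasing and would eventually exceed every load, so the stopping rules below are well defined. The final value of $B$ in one stage is the initial value of $U$ in the next.

Players $1,\dots,M$ form the committee, and we call the others outsiders.

*Stage 1.* This stage ends at $t^\circ$, when $B=0$. Put $d=t^\circ/(N-M)$. By Lemma 2.1,
$$\frac{\eta\ell}{4N}\le d\le\frac1{2M}.$$
The outsiders work one after another, outsider $n$ for a length of time $d_n\in[d/2,2d]$ that we choose below. The conditions hold because $B\le0$ and $U\ge t$.

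*Stages $K=2,\dots,M-1$.* The committee members enter stage $K$ with a common load $L_K\le d/2$, equal to the initial value of $U$. Here $L_2=0$. The stage has two parts.

The first part lasts until $U=2d$. We cut it into $M$ equal slots and let member $i$ work in slots $i,\dots,i+K-1$ modulo $M$. (This is a version of the wrap-around rule of McNaughton, 1959.) Each member works on at most two intervals, and all finish with the same load $L_{K+1}$.

In the second part, a team of $K$ outsiders works until $B=L_{K+1}$. We use disjoint teams in different stages. This requires fewer than $M(M-1)/2\le N-M$ outsiders.

By (5), $\dot U\ge K^2-K+1$. The first part thus lasts at most $2d/(K^2-K+1)$, and $L_{K+1}-L_K\le2d/[M(K-1)]$. Since $M\ge16$, summing gives
$$L_{K+1}\le\frac{2d\,(1+\ln M)}M\le\frac d2.$$
At the end of the first part, $Kq=1+t-2d\ge1$, so $B\le1/M-1/K<0$. Everybody may therefore rest during the first part. In the second part $B\le L_{K+1}$, and no load is smaller than $L_{K+1}$. The committee may work because its load equals $U$ when the stage begins. The team may work because its loads are at most $2d=U$ when it starts.

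*Choice of the $d_n$.* None of the times defined so far depends on the individual $d_n$. Let $f_n$ be the length of outsider $n$'s spell in a team, with $f_n=0$ if she is in no team. Number the outsiders $M+1,\dots,N$ so that $f_n$ is non-decreasing. Set
$$d_n=d_*+\sum_{i=M}^{n-1}\frac{16\eta}{i^4},$$
with $d_*$ chosen so that the $d_n$ add up to $t^\circ$. By the definition of $M$,
$$\sum_{i\ge M}\frac{16\eta}{i^4}\le\frac{16\eta}{3(M-1)^3}\le\frac{\eta\ell}{8N}\le\frac d2.$$
So $d/2\le d_*\le d$, and each $d_n$ lies in the required range. Writing $L_n=d_n+f_n$ for $n>M$, we have
$$g_K:=L_{K+1}-L_K\ge\frac{16\eta}{K^4}\qquad(M\le K<N).\tag{6}$$

*Stages $K=M,\dots,N$.* Players $1,\dots,K$ work. If $K<N$, the stage ends when $B=L_{K+1}$. The resting players have loads $L_n\ge L_{K+1}$, as required.

For the workers, we show by induction that their loads at the start of stage $K$ are at most $L_K$, the initial value of $U$. This is true for $K=M$. In stage $K$ we have $U\ge0$, so Lemma 2.1(c) gives $\dot B\ge1+K^3/(8\eta)$. By (6), the total rise in $B$ over the stage is
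$$g_K+q_K\le g_K+\frac2K\le g_K\Big(1+\frac{K^3}{8\eta}\Big).$$
The stage thus lasts at most $g_K$, and players $1,\dots,K+1$ finish it with loads at most $L_{K+1}$. This completes the induction.

By Lemma 2.1(b), the profile is an equilibrium. A player makes one return for each spell of work other than her final one, which gives the stated counts. ■

This equilibrium has at most $N+3M^2$ returns in total. In a regular simple profile, a player with $\rho$ returns switches arms $2\rho+1$ times. Combining Propositions 4.1 and 5.1 gives the following result.

**Corollary 5.1** *Let $\lambda_0=0$, and let $\nu$ exceed a suitable absolute constant. Over all simple equilibria, the minimum of the largest number of switches made by any player is $\Theta(\nu)$. The minimum of the total number of switches is $3N+\Theta(\nu^2)$. One equilibrium attains both orders, and all implied constants are absolute.*

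Patience helps very little here. As $r/\lambda_1\to0$, the number $\ell$ grows only like $\ln(\lambda_1/r)$.

## 6 Time Division

Players who divide their time can adjust their effort so that the others are willing to begin work one by one. A cube root also describes how many players must perform this service.

**Proposition 6.1 (Time division, lower bound)** *Let $\lambda_0=0$. If all but $m$ players use cut-off strategies in an equilibrium, simple or not, then $(m+1)^3\ge\eta(N-m)/10$.*

PROOF: Assume $m<N$. Let $x_-\le x_+$ be the lowest and highest of the $N-m$ cut-offs, and let $z_-$ and $z_+$ be the normalised payoffs of players who use them. By Section 1, both cut-offs lie in $]0,1[$. Put
$$y=(1-x)/z_-,\qquad g=z_+/z_-.$$
The two players act alike up to $x_-$, so $g(x_-)=1$. Since $K\le m$ at $x_-$ and $K\ge N-m$ just above $x_+$, conditions (2) give
$$y(x_-)\ge\frac1{m+1},\qquad y(x_+)\le\frac1{N-m}.$$

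On $]x_-,x_+]$ the first player works and the second rests. So $K\le1/y$ and $g-1\le y$ there, by (2). Equations (1) and (3) yield
$$g'=\frac{\mu y}{Kx}\ge\mu y^2,\qquad -y'\le\frac1{z_-}\le\frac e{1-\eta}.$$
As $\mu(1-\eta)=\eta$, it follows that $g'\ge-(\eta/e)\,y^2y'$. Integrating,
$$\frac{\eta}{3e}\big[y(x_-)^3-y(x_+)^3\big]\le g(x_+)-1\le y(x_+).$$
This also holds if $x_-=x_+$. Therefore $(m+1)^{-3}\le(1+3e)/[\eta(N-m)]$, and $1+3e<10$. ■

**Proposition 6.2 (Time division, construction)** *Let $\lambda_0=0$ and $M=\max\{12,\lceil4(\eta N)^{1/3}\rceil\}$. If $N\ge3M$, there is an equilibrium in which at least $N-3M+1$ players use cut-off strategies.*

The proof is in the Appendix. When $\eta N$ is large, the least number of players who do not use a cut-off strategy is thus $\Theta\big((\eta N)^{1/3}\big)$.

## 7 Concluding Remarks

The literature has described turn-taking through the statement that not everybody can use a cut-off strategy. With fully revealing successes, large groups and simple strategies, nobody can. There is also no bound, independent of $N$, on the number of turns that a player needs to take.

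We have not optimised the constants. Those in Proposition 4.1 are far too crude for groups of laboratory size, so that result should be read as a growth rate. The bound of 23 cut-off players holds for every $N$, but we do not claim that it is sharp.

For inconclusive successes we have proved only the lower bound, and we do not construct simple equilibria in that case. A matching construction would be a natural next step. It would also be interesting to know how the bounds change when the players are slightly heterogeneous or are content with approximate best responses.

## Appendix

### Completion of the Proof of Proposition 3.1

Suppose that $M\ge24$. Then $N\ge M(M+1)/2\ge M+9$. Put
$$i=M-8\ge16,\qquad \phi=1+t_i,\qquad T=t_{M+9}-t_{M+1},$$
and let $X$ be the total load incurred between $t_i$ and $t_{M+1}$.

The set $W_i\cup\dots\cup W_M$ has $9M-36$ members, all with zero load at $t_i$. A cut-off player works from $t_{M+1}$ onwards and belongs to $W_{M+9}$, so $L_{M+9}\ge T$. At most $M+8$ players have a load below $L_{M+9}$ at $t_{M+9}$. Hence at least $8M-44$ players each acquire a load of at least $T$ between $t_i$ and $t_{M+9}$. The total load incurred in that period is at most $X+(M+8)T$. Therefore
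$$(7M-52)\,T\le X.\tag{A.1}$$

From $t_i$ onwards, the same $9M-36\ge M+9$ players have $1+t-D_n\ge\phi$. Now $Kq_K$ is the $K$th largest value of $1+t-D_n$ at $t_K$. So $q_K\ge\phi/K$ for $i\le K\le M+9$, with equality at $K=i$ because $L_i=0$. Lemma 2.2(b) and convexity give
$$T\ge\frac{\phi^2}{A(t_{M+9})}\sum_{K=M+1}^{M+8}\big(K+\tfrac12\big)^{-4}\ge\frac{8\phi^2}{A(t_{M+9})(M+5)^4}.\tag{A.2}$$

After $t_i$ we have $aK\ge i\,a(t_i)\ge i/q_i\ge i^2/2\ge128$. By (5), then, $-\dot q\ge\frac{127}{128}A(t_i)K/q$. Integrating,
$$X\le\frac{128}{127}\,\frac{q_i^2-q_{M+1}^2}{2A(t_i)}\le\frac{128}{127}\,\frac{9(2M-7)\,\phi^2}{2A(t_i)(M-8)^2(M+1)^2}.\tag{A.3}$$

By Lemma 2.1(c), $x(t_i)\ge15/16$. The increase in $\tau$ after $t_i$ is at most
$$\frac\mu i\ln\frac1{x(t_i)}\le\frac1{i\,a(t_i)}\le\frac1{128}.$$
Thus $A(t_{M+9})/A(t_i)\le\frac{16}{15}e^{1/128}$. Combining (A.1)–(A.3),
$$\frac{16}9\cdot\frac{7M-52}{2M-7}\Big(\frac{M-8}{M+5}\Big)^2\Big(\frac{M+1}{M+5}\Big)^2\le\frac{128}{127}\cdot\frac{16}{15}\,e^{1/128}<1.09.$$
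Each factor on the left is non-decreasing in $M$, and the product exceeds $1.13$ at $M=24$. This is a contradiction. ■

### Proof of Proposition 4.2

All constants in this proof depend only on $r,s,h,\lambda_0,\lambda_1$. Fix a simple equilibrium and put $J=\lambda_1/\lambda_0$. Everybody works for $x\ge1$. By CKR's equation (7), therefore, $z_n(x)=z_n(1)x^{-\mu_N}$ for $x\ge1$, with an exponent $\mu_N>0$ that is common to all players.

*Stages.* Choose a constant $x_0<1$ that exceeds $1/2$, $1/J$ and the single-agent cut-off. On $[x_0,1]$ we have $K\ge1$, and (1) gives
$$|z_n'|\le\Lambda:=2(\lambda_0+r)/\Delta\lambda.$$
Raise $x_0$ until $\Lambda(1-x_0)<\min\{\underline z,1/2\}$. Then every $Y_n$ is strictly increasing on $[x_0,1[$.

By (2), $K(1-x)\le1$. So just above $x_0$ there are fewer than $K_0:=\lfloor1/(1-x_0)\rfloor+1$ workers. For $N\ge K_0$, Lemma 1.1 provides points $x_{K_0}<\dots<x_N$ in $]x_0,1[$ as in Lemma 4.1. Moreover, $K(1-x_K)$ is the $K$th largest of the $z_n(x_K)$.

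The bound on $z_n'$ now implies $(K+1)(1-x_{K+1})\le K(1-x_K)+\Lambda(x_{K+1}-x_K)$. Consequently
$$\frac{\underline z}K\le1-x_K\le\frac1K,\qquad x_{K+1}-x_K\ge\frac{\underline z}{K(K+1+\Lambda)}.\tag{A.4}$$

*Loads.* On $[x_0,1]$ define
$$I(x)=\exp\Big(-\int_x^1\frac{\lambda_0+r/K(\xi)}{\Delta\lambda\,\xi}\,d\xi\Big),\qquad \gamma(x)=1-\int_x^1\frac{\lambda_0I(\xi)(J\xi)^{-\mu_N}}{\Delta\lambda\,\xi}\,d\xi,$$
$$w(x)=\frac{rI(x)(1-x)}{K(x)\,\Delta\lambda\,x},\qquad d_n(x)=-z_n(1)-\frac1{\gamma(x)}\int_x^1k_nw\,d\xi.$$
The functions $I$ and $\gamma$ are increasing, with values in $[1/2,1]$. Each $d_n$ is therefore non-decreasing.

Integrating (1) gives $Iz_n=\gamma z_n(1)-\int_x^1(1-k_n)w\,d\xi$. For any two players $n$ and $n'$, it follows that
$$d_n-d_{n'}=(I/\gamma)(z_{n'}-z_n).\tag{A.5}$$

Set $d_{n,K}=d_n(x_K)$. Assumption (i) of Lemma 4.1 follows from (2) and (A.5). If $n$ works throughout stage $K$, then $d_n$ rises by at least $\int_{x_K}^{x_{K+1}}w\,d\xi$. By (A.4), this is at least $\alpha/(K+1)^4$ for a constant $\alpha>0$, which is (ii). Finally,
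$$\sum_n\big[d_n(1)-d_n(x)\big]=\frac1{\gamma(x)}\int_x^1Kw\,d\xi\le\frac{2r}{\Delta\lambda}(1-x)^2.\tag{A.6}$$
Together with (A.4), this gives (iii) for a constant $\beta$.

*A slow integer.* Player $n$'s payoff is $s$ minus the expected discounted average of $k_nc$ along the common belief process. At beliefs above $p^m$ all players act alike. At beliefs below $p^m$ the terms $k_nc$ are non-negative, and their sum is
$$Kc=(s-\lambda_0h)(1-p)K(1-x)\le s-\lambda_0h.$$
It follows that $\sum_n(\max_{n'}u_{n'}-u_n)\le s-\lambda_0h$ at every belief. By (A.5),
$$\sum_n\big(d_n-\min_{n'}d_{n'}\big)\le C:=\frac2{1-p^m}\qquad\text{on }[x_0,1].$$

For $K\le N/2$, the number $L_K$ is therefore within $2C/N$ of the average of the $d_n(x_K)$. By (A.6), this average rises by at most $2r/(N\Delta\lambda)$ over $[x_0,1]$. Hence
$$L_{2M}-L_{M/2}\le\frac{4C+2r/\Delta\lambda}{N}$$
for all even $M$ with $2K_0\le M\le N/4$. For large $N$ there is thus a slow integer exceeding a constant multiple of $N^{1/3}$. Lemma 4.1 completes the proof. ■

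### Proof of Proposition 6.2

Consider a group of $g\ge2$ players with a common load $D$, and hence a common ratio $Y$. We say that the group *mixes alongside $i$ workers* if $i$ other players work, everybody else outside the group rests, and each member chooses
$$k=\frac{Y-1-i}{g-1}.$$
Then $K=i+gk$ and $Y=K+1-k$, so the members satisfy (2). As long as $0\le k\le1$ and $K\ge1$, this rule and (5) form a smooth differential equation along which $Y$ is strictly increasing.

By (2) and (4), a player with load at most $D$ may then work, and a player with load at least $D$ may rest. If $D\le kq$, every player may rest.

Take disjoint groups $G$ and $H$ of sizes $M$ and $2M-1$. We call the other $N-3M+1$ players outsiders. Put $\epsilon=9\eta/M^3$. By the choice of $M$ and Lemma 2.1(d),
$$\epsilon\le\frac1{6N},\qquad 4M\epsilon\le\frac\eta4\le t^\circ.$$
The schedule has four phases.

*Phase 1.* One player works at a time until $t^\circ$. Each member of $H$ works for a time $\epsilon$, and the members of $G$ share the remainder equally. Conditions (2) hold because $1\le Y_n\le2$. At the end of the phase, $2\epsilon\le D_G\le t^\circ/M$.

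*Phase 2.* Group $G$ mixes alongside no workers until $Y_H=M$. Here $k\le1$, because $Y_G\le Y_H\le M$.

The inequality $D_G\le kq$ is equivalent to $MD_G\le1+t-q$. It holds strictly at $t^\circ$, which implies that initially $K+1>(1+t)/q=2$. Thus $K$ starts above 1, and it then increases with $Y_G$. The inequality persists, because its two sides have derivatives $K$ and $aK\ge K$. So all the other players may rest.

*Phase 3.* Group $G$ rests, and $H$ mixes alongside
$$i=\min\{\lceil Y_H-M\rceil,\ N-3M+1\}$$
outsiders. These begin work one at a time and never stop. While $i=\lceil Y_H-M\rceil$, we have $1/3\le k\le1/2$. Afterwards $k$ rises to 1. It gets there when $Y_H=N-M$, and this ends the phase.

*Phase 4.* Everybody outside $G$ works. Group $G$ rests until $Y_G=N-M+1$. It then mixes alongside the $N-M$ workers until $k=1$. After that, everybody works.

It remains to verify Phases 3 and 4. At the start of Phase 3, $q\le2/M$. From then on, $K\ge M-1$ and $Kq\le1+t$ by construction. By Lemma 2.1(c), the total load incurred from then on is at most $8\eta/M^2$. So the time that elapses is at most
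$$\frac{8\eta}{M^2(M-1)}\le\epsilon.$$
Throughout these phases, therefore, every outsider $n$ satisfies
$$D_n\le\epsilon\le D_H\le2\epsilon\le D_G.$$

In Phase 3, this ordering allows the active outsiders to work and $G$ to rest. The inactive outsiders may rest because $q\ge1/Y_H\ge1/N$, so that $kq\ge1/(3N)\ge D_H$.

In the first part of Phase 4, the workers have $Y_n\ge N-M=K$, while $Y_G\le K+1$. In the second part, they may work because their loads are at most $D_G$. Thereafter $Y_n\ge N$ for all players.

By Lemma 2.1(b), the profile is an equilibrium, and every outsider uses a cut-off strategy. ■
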